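# A short proof of the push bound for the highest-level preflow-push algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The preflow-push method of Goldberg and Tarjan computes a maximum flow in a network with $n$ nodes and $m$ edges. With the highest-level selection rule it is known to need $O(n^2\sqrt m)$ pushes and, suitably implemented, $O(n^2\sqrt m)$ time. We prove this by a direct count. We cut the execution into at most $2n$ blocks and observe that a level visited by $k$ nodes during a block sends at most $\min(k^2,2m)$ nonsaturating pushes during that block. Summing gives at most $4n^2\sqrt{2m}$ nonsaturating pushes, for real capacities and for any choice among highest active nodes and eligible edges.

*Keywords:* Analysis of algorithms; Max-flow problem; Preflow-push method; Highest-level selection rule

## 1. Introduction

The preflow-push method of Goldberg and Tarjan [4] finds a maximum flow by arranging the nodes of a network in levels and pushing excess flow downwards. Its relabelings and saturating pushes are easy to count. The difficulty lies in the nonsaturating pushes, whose number depends on the order in which active nodes are selected.

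If a highest active node is always selected, this number is $O(n^2\sqrt m)$ in a network with $n$ nodes and $m$ edges. Cheriyan and Maheshwari [2] proved this for the implementation with "current edges", and Tunçel [8] removed that restriction. Both proofs trace pieces of excess through the network. Ahuja, Magnanti and Orlin [1] treated the current-edge implementation with a potential function, and Cheriyan and Mehlhorn [3] found a simpler potential function that allows any choice of edges. Their proof is the simplest we know of, and it is the one followed by Korte and Vygen [5] and by Tarjan [7]. It weights each active node by the number of nodes on or below its level, and divides the execution into phases according to the highest active level. A threshold separates the phases into cheap ones, which are counted, and expensive ones, which are charged to the potential.

The proof given here needs no weights, no count of phases, and no threshold or division into cheap and expensive cases. We cut the execution into blocks of at most $m$ saturating pushes and look at one fixed level during one block. If $k$ nodes visit the level, it sends at most $k^2$ nonsaturating pushes, and also at most $2m$. It therefore sends at most $\sqrt{2m}$ per visit, and there are at most $4n^2$ visits in all.

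The two estimates are familiar arguments restricted to a single level. The first is the usual reason why the highest-level rule makes $O(n^3)$ pushes; see, e.g., [6]. The second is one level's share of the $O(n^2m)$ bound of [4] for arbitrary selection. The idea of trading narrow levels against wide ones also underlies [3]. What appears to be new is the division into blocks. It attaches a fixed number $k$ to each level, so that the two estimates can simply be multiplied.

Section 2 recalls the method and its standard properties, with proofs, and can be skipped by readers who know them. Section 3 contains the new proof.

## 2. The max-flow problem and the preflow-push method

### 2.1. The problem

A network consists of a directed graph $G=(V,E)$ without loops or parallel edges, a source $s$, a sink $t\ne s$, and real capacities $cap(e)\ge0$. We write $n=|V|$ and $m=|E|\ge1$. Consider a function $f$ on $E$ with $0\le f(e)\le cap(e)$ for all $e$, and let $excess(v)$ be the total of $f$ on the edges entering $v$ minus its total on the edges leaving $v$. We call $f$ a *preflow* if every node other than $s$ has nonnegative excess. A node other than $s$ and $t$ with positive excess is *active*, and a preflow without active nodes is a *flow*. The task is to find a flow that maximizes $excess(t)$.

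### 2.2. The method

For nodes $v,w$ put
$$r(v,w)=cap(v,w)-f(v,w)+f(w,v),$$
where terms referring to absent edges are zero. The pair $(v,w)$ is a *residual edge* if $r(v,w)>0$. Each node $v$ has an integer *level* $d(v)$, and a residual edge $(v,w)$ is *eligible* if $d(w)<d(v)$.

A *push* from an active node $v$ across an eligible edge $(v,w)$ moves $\delta=\min(excess(v),r(v,w))$ units of excess from $v$ to $w$. It does so by raising $f(v,w)$ and lowering $f(w,v)$ by a total of $\delta$, within the capacity bounds. The push is *saturating* if $\delta=r(v,w)$. Otherwise it is *nonsaturating*, and then it leaves $v$ inactive. A *relabeling* of $v$ adds one to $d(v)$. Table 1 shows how the operations are combined.

**Table 1.** The preflow-push method

```
f(e) := cap(e) on the edges leaving s, and f(e) := 0 elsewhere
d(s) := n, and d(v) := 0 for v ≠ s
while some node is active:
    select an active node v
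    if an eligible edge leaves v, push across any such edge
    otherwise relabel v
```

The following facts hold for every selection rule. Both the statement and its proof are due to Goldberg and Tarjan [4].

**Proposition 1.** *All levels stay below $2n$. There are at most $2n^2$ relabelings and at most $2nm$ saturating pushes.*

**Proof.** Every residual edge $(v,w)$ satisfies $d(v)\le d(w)+1$. This holds initially, since no residual edge leaves $s$. It is preserved because a push can create only an upward residual edge, and a node is relabeled only if no residual edge leads down from it.

Let $v$ be active, and let $U$ be the set of nodes reachable from $v$ along residual edges. No edge entering $U$ carries flow, so the excesses in $U$ sum to at most zero. As $excess(v)>0$, it follows that $s\in U$, and hence $d(v)\le d(s)+n-1=2n-1$. A node is still active just after it is relabeled, so all levels stay below $2n$, and there are at most $2n^2$ relabelings.

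Between two saturating pushes across $(v,w)$ there is a push across $(w,v)$. Thus $w$ rises above $v$ and then $v$ rises above $w$, so $d(v)$ grows by at least two. Each of the at most $2m$ possible residual edges is therefore saturated at most $n$ times. $\square$

When the method stops, $f$ is a flow. Since $d(s)=n$ and $d(t)=0$, no residual path leads from $s$ to $t$, so the flow is maximum.

## 3. The highest-level selection rule

Under the highest-level rule, the selected node has maximum level among the active nodes. Ties are broken arbitrarily, and any eligible edge may be used.

**Theorem 2.** *With the highest-level selection rule, the preflow-push method makes at most $4n^2\sqrt{2m}$ nonsaturating pushes.*

**Proof.** It suffices to consider a finite initial part of the execution. By Proposition 1, we can cut it into at most $2n$ consecutive *blocks*, each containing at most $m$ saturating pushes.

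A node *visits* level $\ell$ in a block if it is on level $\ell$ when the block begins or is relabeled to $\ell$ during the block. The beginning of a block accounts for $n$ visits and a relabeling for one. Over all blocks and levels, the number of visits is therefore at most
$$2n\cdot n+2n^2=4n^2 .$$

Fix a block and a level $\ell$. Let $k$ be the number of nodes that visit $\ell$ in this block, and let $p$ be the number of nonsaturating pushes made from level $\ell$ in this block.

**Claim 3.** $p\le k^2$.

Just after a nonsaturating push from a node $v$ on level $\ell$, the node $v$ is inactive, and by the selection rule so is every node above $\ell$. Before $v$ pushes again, it must receive flow from an active node above $\ell$. Since pushes go downwards, the first active node to appear above $\ell$ gets there by being relabeled from $\ell$ to $\ell+1$. So between any two nonsaturating pushes that $v$ makes from level $\ell$ in the block, one of the other $k-1$ visitors leaves the level for good. Each of the $k$ visitors thus makes at most $k$ such pushes, which proves Claim 3.

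**Claim 4.** $p\le 2m$.

Consider the number of active nodes on or above level $\ell$. No nonsaturating push increases it, because the sender becomes inactive and the receiver is lower than the sender. Each of our $p$ pushes decreases it by one. Hence $p$ is at most its initial value plus its total increase during the block, and so at most the number of

1. nodes that are active and on or above $\ell$ when the block begins, plus
2. nodes relabeled from $\ell-1$ to $\ell$ during the block, plus
3. saturating pushes in the block.

The nodes in items 1 and 2 are all distinct. Each is active at some time and so has an incoming edge in $G$. These two items thus contribute at most $m$ together, and item 3 contributes at most $m$. This proves Claim 4.

Multiplying the two claims gives $p^2\le 2mk^2$, that is,
$$p\le k\sqrt{2m}.$$
Summing over all blocks and levels, and using $\sum k\le4n^2$, proves the theorem. $\square$

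The time bound follows with the usual data structures [1,4]. Keep the active nodes in one bucket per level, with a pointer to the highest nonempty bucket. The pointer rises only at a relabeling, and then by one, so it moves $O(n^2)$ steps in all.

To find eligible edges, let each node $v$ scan a list of its neighbors, passing $w$ when $(v,w)$ is not eligible and starting afresh when $v$ is relabeled. A pair that has been passed stays ineligible until then. Indeed, $d(w)$ never decreases, and $r(v,w)$ can grow only through a push from $w$, which requires $d(w)>d(v)$. So $v$ may be relabeled when its list is exhausted. Each list is scanned at most $2n$ times, for a total cost of $O(nm)$, and $nm\le n^2\sqrt m$ because $m\le n^2$. The remaining work in the main loop is constant per push or relabeling. Proposition 1 and Theorem 2 now give the following.

**Theorem 5.** *The preflow-push method with the highest-level selection rule, implemented as above, computes a maximum flow in $O(n^2\sqrt m)$ time, with arithmetic operations counted at unit cost.*
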